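# The Second-Order Term in the Metric Entropy of Ellipsoids, with Applications to Non-Isotropic Nets and Sobolev Balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** The metric entropy of an ellipsoid is at least the sum of the logarithms of its long semi-axes. Even and Massoulié (2021) bound the excess over this volume term in order to study non-isotropic data. Their bound, like later ones, grows polynomially with the number $m$ of long axes. We determine the excess up to $O(\ln\ln m)$ for every ellipsoid satisfying a doubling condition. It lies between $\ln m$ and $2\ln m$, at a position set by two explicit effective dimensions. The main tool is a lower bound on the overlap of any covering of a convex body by Euclidean balls. Two consequences follow: *i)* the largest excess in dimension $d$ is $2\ln d+O(\ln\ln d)$, attained by an ellipsoid with semi-axes $1$ and $2$; *ii)* the ellipsoid with semi-axes $i^{-\alpha}$ has $\varepsilon$-entropy $\alpha\varepsilon^{-1/\alpha}+\frac{3-\alpha}{2\alpha}\ln\frac1\varepsilon+O(\ln\ln\frac1\varepsilon)$.

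## 1 Introduction

Coverings of ellipsoids by equal balls arise in lossy compression, in approximation theory, and in uniform concentration bounds for non-isotropic random vectors. For a sequence $b_1\ge b_2\ge\dots\ge0$ tending to zero, let
$$E_b=\{(b_iu_i)_i:\ |u|\le1\}\subset\ell^2,$$
where $|\cdot|$ is the Euclidean norm. Ellipsoids of $\mathbb R^d$ correspond to $b_{d+1}=0$. Let $N(E_b)$ be the least number of closed unit balls covering $E_b$. The unit entropy is $\mathcal H_1(E_b)=\ln N(E_b)$, and the $\varepsilon$-entropy is $\mathcal H_\varepsilon(E_b)=\mathcal H_1(E_{b/\varepsilon})$. Comparing volumes in the span of the $m_b=\#\{i:b_i>1\}$ long axes gives
$$\mathcal H_1(E_b)\ge K_b:=\sum_{i\le m_b}\ln b_i.\tag{1}$$

Dumer, Pinsker and Prelov (2004) and Dumer (2006) gave conditions under which $\mathcal H_1(E_b)\sim K_b$. Even and Massoulié (2021, Theorem 4) state the following non-asymptotic bound in $\mathbb R^d$, on which their tensor concentration inequalities rest:
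$$\mathcal H_1(E_b)-K_b\le C\Big[\ln d+\sqrt{m_b\ln(b_1)\ln d}\Big].\tag{2}$$
In infinite dimension, the leading term for polynomially decaying axes is known from Donoho (2000) and Graf and Luschgy (2004), and was refined by Allard and Bölcskei (2025). The best general remainder we know of is due to Allard (2025, Theorem 2). Under a regularity condition it is $O\big(\min\{m,\sqrt{m\ln m\ln(1/\varepsilon)}\}\big)$, where $m$ counts the semi-axes of length at least $\varepsilon$.

These results leave open how far (2) can be improved. Answering this requires lower bounds that go beyond (1).

### 1.1 Theoretical Contributions

The remainder is governed by the semi-axes whose length is comparable to the covering radius. They have to be counted in two different ways.

**Definition 1 (Effective Dimensions).** Let
$$V_b=\sum_{i\le m_b}b_i^{-2},\qquad k_b=\max\big\{k\ge1:\ |\ln b_i|\le 1/k\text{ for at least }k\text{ indices }i\big\},$$
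with $k_b=0$ if there is no such integer $k$. Set $\Gamma_b=1+\sqrt{V_b}+k_b$.

**Definition 2 (Doubling Ellipsoid).** Let $n_b=\max(2,\#\{i:b_i\ge1/2\})$. The ellipsoid $E_b$ is *$L$-doubling* if $n_b\le L\,\#\{i:b_i\ge2\}$.

Note that $V_b\le m_b\le n_b$ and $k_b\le n_b$. For polynomially or exponentially decaying axes, $E_{b/\varepsilon}$ is doubling uniformly in small $\varepsilon$. Our main result is that doubling ellipsoids with $m_b\ge3$ satisfy
$$\mathcal H_1(E_b)=K_b+\ln m_b+\ln\Gamma_b+O(\ln\ln m_b).\tag{3}$$
Without any assumption, we show that the right-hand side of (2) can be replaced by $2\ln d+\ln\ln d+C$, and that the coefficient $2$ cannot be lowered.

**Overlap of Finite Coverings:** Coxeter, Few and Rogers (1959) proved that a covering of $\mathbb R^m$ by equal balls has density at least $cm$. They work inside the Delaunay simplices of the centres. When the axes of an ellipsoid are comparable to the covering radius, these simplices can miss almost all of its volume. We replace them by a partition of unity, defined by a convex program, that remains effective up to the boundary. This yields the factor $m_b$. The factor $\Gamma_b$ appears because the volume of $E_b$ concentrates in a thin shell, and only a small part of each ball can be used there.

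### 1.2 Applications to Nets and Function Classes

**Non-Isotropic Nets.** For the nets that Even and Massoulié use in their chaining argument, we obtain a remainder that is logarithmic in the effective dimension, is independent of the ambient one, and has the optimal coefficient.

**Sobolev Balls.** We find the coefficient of the logarithmic term in the entropy of Sobolev ellipsoids. For Sobolev balls on spheres of dimension at least $3$, the corresponding coefficient has no limit as $\varepsilon\to0$.

**Organization of the paper.** Section 2 states the main theorems and Section 3 presents the two tools behind them. Section 4 contains the applications. Lower bounds are proved in Appendix A, upper bounds in Appendix B, and the applications in Appendix C. The letters $c,C$ denote positive constants that may change from line to line. They are universal unless stated otherwise.

## 2 Main Theoretical Results

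### 2.1 Two-Sided Bound With Doubling

**Theorem 1 (Covering Number of a Doubling Ellipsoid).** For every $L\ge1$ there are $c_L,C_L>0$ such that every $L$-doubling ellipsoid satisfies
$$c_L\,m_b\,\Gamma_b\,e^{K_b}\ \le\ N(E_b)\ \le\ C_L\,m_b\ln(2m_b)\,\Gamma_b\,e^{K_b}.$$

**Remark 1.** For a ball of radius $R\ge2$ in $\mathbb R^d$, $d\ge2$, we have $L=1$, $V_b=d/R^2$ and $k_b\le1$. Its covering number is therefore $d(1+\sqrt d/R)R^d$, up to a factor $O(\ln d)$. Upper bounds for balls with a polynomial loss go back to Rogers (1963) and Böröczky and Wintsche (2003).

**Remark 2.** As $R\to\infty$, the ratio $N(E_b)/R^d$ tends to the covering density of $\mathbb R^d$ by balls. This density lies between $cd$ and $Cd\ln d$ (Coxeter, Few and Rogers, 1959; Rogers, 1957), and its order is an open problem (see Bukh et al., 2025). Closing the logarithmic gap in Theorem 1 would solve that problem.

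### 2.2 Optimal Bound Without Doubling

**Theorem 2 (Optimal Uniform Remainder).**

*i)* Every ellipsoid satisfies
$$c\,(m_b-V_b)\,e^{K_b}\ \le\ N(E_b)\ \le\ C\,n_b^2\ln(n_b)\,e^{K_b}.$$

*ii)* For $d\ge2$, the ellipsoid of $\mathbb R^d$ with $\lceil d/2\rceil$ semi-axes equal to $2$ and $\lfloor d/2\rfloor$ equal to $1$ satisfies $N(E_b)\ge c\,d^2e^{K_b}$.

In particular,
$$2\ln d-C\ \le\ \sup_{E_b\subset\mathbb R^d}\big(\mathcal H_1(E_b)-K_b\big)\ \le\ 2\ln d+\ln\ln d+C.$$

Part *ii)* follows from Theorem 1, since this ellipsoid is $2$-doubling with $m_b\ge d/2$ and $k_b\ge\lfloor d/2\rfloor$. The square-root term in (2) can thus be deleted, and the best coefficient of $\ln d$ is $2$. For the balls of Remark 1 the coefficient is at most $3/2$.

**Remark 3.** One cannot replace $n_b$ by $m_b$ in the upper bound. Take $b=(2,1,\dots,1)\in\mathbb R^d$, so that $m_b=1$ and $K_b=\ln2$. Boundary points with $x_1\ne0$ have norm greater than $1$, so they are covered by balls with non-zero centres. By closedness, so is the unit sphere of $\{x_1=0\}$. Each such ball meets this sphere within an open hemisphere, hence $N(E_b)\ge d$.

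## 3 Results on Overlap and Fractional Coverings

### 3.1 Overlap in Coverings of a Convex Body

All our lower bounds come from the next inequality. It allows unequal radii, so that it applies to slices of a covering. It can also be restricted to any subset carrying most of the volume.

**Theorem 3 (Overlap Inequality).** Let $D\subset\mathbb R^m$ be the unit ball of a norm $\|\cdot\|$, covered by Euclidean balls $\mathcal B(y_j,\rho_j)$, $j\le N$. Put
$$\psi_j(z)=\big(1+m\rho_j^2-m|z|^2\big)_+.$$
For every $a\in(0,1]$ and every Borel set $G\subset D$ with $\operatorname{vol}G\ge\frac34\operatorname{vol}D$,
$$\frac{\operatorname{vol}D}2\le\sum_{j=1}^N\left[\frac{16}{ma}\int_{\|z\|\le1-a}\psi_j(z)^2\,\mathbf 1_G(y_j+z)\,dz+\operatorname{vol}\{z:\psi_j(z)>0,\ \|z\|>1-a\}\right].\tag{4}$$

For unit radii, $\int\psi_j^2$ is of the order of the volume of the unit ball. The covering therefore has density at least $cma$ as soon as $(1-a)D$ contains the Euclidean ball of radius $\sqrt{1+1/m}$. For large $D$ this recovers the order of the Coxeter–Few–Rogers bound.

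### 3.2 Fractional Coverings of an Ellipsoid

For the upper bounds we first place a measure on the possible centres.

**Proposition 1 (Fractional Coverings).** Let $b_1>1$, $n=n_b$ and $\rho=\sqrt{1-1/n}$. There is a measure $\mu$ on the span of the first $n$ coordinates such that $\mu(\mathcal B(x,\rho))\ge1$ for all $x\in E_b$, with total mass at most $Cne^{K_b}$. If $E_b$ is $L$-doubling, the mass can be taken to be at most $C_L\Gamma_be^{K_b}$.

The measure is spread over dilates of ellipsoids confocal with $E_b$. The underlying change of variables is the Gaussian test channel of reverse water-filling (Cover and Thomas, 2006, Chapter 10). The proof of (2) splits the axes into blocks and pays for one scale per block, whereas a single dilation parameter suffices here.

## 4 Non-Isotropic Nets and Sobolev Balls

### 4.1 Nets for a Covariance Norm

Let $\Sigma$ be positive-definite with eigenvalues $\sigma_1^2\ge\dots\ge\sigma_d^2$, and let $d_{\rm eff}=\operatorname{Tr}\Sigma/\sigma_1^2$. For $\varepsilon\in(0,1)$, let $\mathcal N_\varepsilon$ be a smallest $\varepsilon\sigma_1$-net of the Euclidean unit ball for the norm $(x^\top\Sigma x)^{1/2}$. The following sharpens the entropy estimate in Corollary 1 of Even and Massoulié (2021).

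**Corollary 1 (Optimal Remainder for Nets).** With $n_\varepsilon=4d_{\rm eff}/\varepsilon^2$,
$$0\le\ln|\mathcal N_\varepsilon|-\sum_i\ln^+\frac{\sigma_i}{\varepsilon\sigma_1}\le2\ln n_\varepsilon+\ln\ln n_\varepsilon+C.$$
For $\varepsilon=1/2$ and every $d\ge2$, there is a $\Sigma$ with $d_{\rm eff}\ge d/2$ for which the middle term is at least $2\ln n_\varepsilon-C$.

### 4.2 Ellipsoids in Infinite Dimension

Write $m=m_{b/\varepsilon}$ and $\mathcal R_\varepsilon=\mathcal H_\varepsilon(E_b)-K_{b/\varepsilon}$. In this subsection the implied constants may depend on $b$.

**Corollary 2 (Second-Order Asymptotics).** As $\varepsilon\to0$, the following hold.

*i)* If $b_i=i^{-\alpha}$ with $\alpha>0$, then $\mathcal R_\varepsilon=\frac32\ln m+O(\ln\ln m)$, and
$$\mathcal H_\varepsilon(E_b)=\alpha\,\varepsilon^{-1/\alpha}+\frac{3-\alpha}{2\alpha}\ln\frac1\varepsilon+O\Big(\ln\ln\frac1\varepsilon\Big).$$

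*ii)* If $b_i=\exp(-i^\gamma)$ with $0<\gamma\le1$, then $\mathcal R_\varepsilon=\frac{3-\gamma}2\ln m+O(\ln\ln m)$.

*iii)* Let $E_b$ be the unit ball of $H^s(\mathbb S^p)$ in $L^2(\mathbb S^p)$, with $s>0$ and $p\ge3$. Its semi-axis on the spherical harmonics of degree $\ell$ is $a_\ell=(1+\ell(\ell+p-1))^{-s/2}$. Then
$$\mathcal R_\varepsilon=\begin{cases}(2-1/p)\ln m+O(\ln\ln m)&\text{along }\varepsilon=a_\ell,\\[2pt] \frac32\ln m+O(\ln\ln m)&\text{along }\varepsilon=\sqrt{a_\ell a_{\ell+1}}.\end{cases}$$

In case *i)*, the error term given by Allard (2025) is $O(\varepsilon^{-1/(2\alpha)}\ln(1/\varepsilon))$. In case *ii)* with $\gamma=1$, that of Allard and Bölcskei (2024) is $O(m)$.

**Remark 4.** Proposition 1 of Even and Massoulié (2021) asserts that $\mathcal H_\varepsilon=O(\ln^2(1/\varepsilon))$ whenever $\sum_{i>j}b_i^2$ decays polynomially in $j$. This fails in case *i)* for $\alpha>1/2$, as (1) already shows. We do not use that proposition.

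## 5 Conclusion

For doubling ellipsoids, and in the worst case over all ellipsoids of a given dimension, our bounds leave only the logarithmic gap that also remains for coverings of Euclidean space. We do not obtain a formula for each individual non-doubling ellipsoid. Remark 3 shows that short axes can dominate the count there, and it would be interesting to find the analogue of (3) in that regime.

## Appendix A. Lower Bounds

### A.1 Notation and Random Directions

Let $\Omega_m$ be the volume of the unit ball of $\mathbb R^m$, and let $\theta$ be uniform on its unit sphere. Given $w_1,\dots,w_m\in(0,1)$, we write
$$W=\sum_iw_i,\qquad V=m-W,\qquad\bar w=W/m,\qquad\omega=\omega(\theta)=\sum_iw_i\theta_i^2.$$

**Lemma 1.** We have $\mathbb E\omega=\bar w$, $\operatorname{Var}\omega\le2\min(\bar w^2,V/m^2)$ and $\mathbb P(\omega<\bar w/2)\le2e^{-cW}$.

*Proof.* The fourth moments of $\theta$ give $\operatorname{Var}\omega=\frac2{m(m+2)}\sum_i(w_i-\bar w)^2$. The sum is at most $\sum w_i^2\le W^2$, and also at most $\sum(1-w_i)^2\le V$.

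Write $\theta=g/|g|$ with $g$ standard Gaussian. If $\omega<\bar w/2$, then $\sum w_ig_i^2<3W/4$ or $|g|^2>3m/2$. By Chernoff's bound these events have probabilities at most $\exp(-cW^2/\sum w_i^2)\le e^{-cW}$ and $e^{-cm}$ respectively. ∎

### A.2 Proof of Theorem 3

We attach weights on the centres to each point, show that these weights are spread out, and deduce that many balls come close to a typical point.

**Step 1 (a partition of unity).** For $x\in\mathbb R^m$ and $\lambda$ in the probability simplex $\mathcal P\subset\mathbb R^N$, let
$$F_x(\lambda)=\sum_j\lambda_j(|y_j|^2-\rho_j^2)+2\max_{z\in D}\Big\langle z,\ x-\sum_j\lambda_jy_j\Big\rangle.$$
Let $\lambda(x)$ be the lexicographically least minimizer of $F_x$ on $\mathcal P$. It is a Borel function of $x$, by repeated use of the measurable maximum theorem (Aliprantis and Border, 2006, Theorem 18.19). For $D=\mathbb R^m$ and equal radii, this program would return the barycentric coordinates of $x$ in a Delaunay triangulation (Rajan, 1994).

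Since the balls cover $D$, every $z\in D$ satisfies
$$\min_j\big(|y_j|^2-\rho_j^2+2\langle z,x-y_j\rangle\big)=\min_j\big(|z-y_j|^2-\rho_j^2\big)-|z-x|^2+|x|^2\le|x|^2.$$
The minimax theorem gives $F_x(\lambda(x))\le|x|^2$. For $x\in D$ we may take $z=x$ in the definition of $F_x$, which yields $\sum_j\lambda_j(x)(|x-y_j|^2-\rho_j^2)\le0$. Hence
$$\sum_j\lambda_j(x)\,\psi_j(x-y_j)\ge1\qquad(x\in D).\tag{5}$$

**Step 2 (behaviour under dilations).** We claim that for all $x$, all $j$ and all $t\ge0$,
$$\lambda_j\big(x+t(x-y_j)\big)\ge(\lambda_j(x)-t)_+.\tag{6}$$
We may assume $\lambda_j(x)>t$. Put $x'=x+t(x-y_j)$ and $T\lambda=(1+t)\lambda-te_j$, where $e_j$ is the $j$-th vertex of $\mathcal P$. The map $T$ is a bijection from $\{\lambda\in\mathcal P:\lambda_j\ge t/(1+t)\}$ onto $\mathcal P$. It preserves the lexicographic order, and
$$F_{x'}(T\lambda)=(1+t)F_x(\lambda)-t(|y_j|^2-\rho_j^2).$$
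Its domain contains $\lambda(x)$. Therefore $\lambda(x')=T\lambda(x)$, which proves (6).

**Step 3 (the weights are spread out).** Let $D_j=\{x\in D:\|x-y_j\|\le1-a\}$. The dilation $x\mapsto x+t(x-y_j)$ has Jacobian $(1+t)^m$ and maps $D_j$ into $(1+t-ta)D$. Using (6) and $\sum_j\lambda_j\equiv1$, we get for $t\in[0,1]$
$$\sum_j\int_{D_j}(\lambda_j-t)_+\le(1+t)^{-m}\sum_j\int_{(1+t-ta)D}\lambda_j=\Big(1-\frac{ta}{1+t}\Big)^m\operatorname{vol}D\le e^{-mat/2}\operatorname{vol}D.$$
Since $\lambda_j^2=2\int_0^1(\lambda_j-t)_+\,dt$, the function $S=\sum_j\lambda_j^2\mathbf 1_{D_j}$ satisfies $\int_DS\le\frac4{ma}\operatorname{vol}D$. By Markov's inequality, the set $G'=\{x\in G:S(x)\le16/(ma)\}$ has volume at least $\frac12\operatorname{vol}D$.

Let $x\in G'$. Either some $j$ satisfies $\psi_j(x-y_j)>0$ and $\|x-y_j\|>1-a$, or (5) and the Cauchy–Schwarz inequality give
$$1\le\frac{16}{ma}\sum_j\psi_j(x-y_j)^2\,\mathbf 1_{D_j}(x).$$
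Integrating this alternative over $G'$ proves (4). ∎

### A.3 Ellipsoids and the Lower Bound in Theorem 2

Let $A$ be an $m\times m$ diagonal matrix with entries greater than $1$. Put $\|x\|=|A^{-1}x|$ and $w_i=1-A_{ii}^{-2}$. Suppose that the unit ball $D$ of this norm is covered by balls $\mathcal B(y_j,\rho_j)$ with
$$1\le\rho_j^2\le1+\bar w/4-1/m.\tag{7}$$
The function $\psi_j$ is supported in the ball of radius $R_j=(\rho_j^2+1/m)^{1/2}$, and $R_j^m\le2\rho_j^m$. In polar coordinates,
$$\int\psi_j^2=\frac{8m^2R_j^{m+4}}{(m+2)(m+4)}\,\Omega_m\le C\rho_j^m\,\Omega_m.\tag{8}$$
If $z=r\theta$ with $r\le R_j$ and $\omega(\theta)\ge\bar w/2$, then $\|z\|^2=r^2(1-\omega)\le(1-\bar w/8)^2$. We apply Theorem 3 with $a=\bar w/8$ and bound its last term by Lemma 1. For every admissible $G$, this gives
$$\det A\le C\sum_j\left[\frac1{W\Omega_m}\int_{\|z\|\le1-\bar w/8}\psi_j(z)^2\,\mathbf 1_G(y_j+z)\,dz+\rho_j^me^{-cW}\right].\tag{9}$$

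Now take $A=\operatorname{Diag}(b_1,\dots,b_{m_b})$, so that $\det A=e^{K_b}$ and $W=m_b-V_b$. Projecting an optimal covering of $E_b$ gives a covering of $D$ by $N(E_b)$ unit balls. If $W\ge4$, then (7) holds, and (8) and (9) with $G=D$ give $N(E_b)\ge cWe^{K_b}$. If $W<4$, the same bound follows from (1). This proves the lower bound in Theorem 2 *i)*.

### A.4 Proof of the Lower Bound in Theorem 1

Here constants may depend on $L$. Write $n=n_b$, $k=k_b$ and $N=N(E_b)$. By (1), we may assume that $n$ is larger than any given constant.

Each semi-axis $b_i\ge2$ has $1-b_i^{-2}\ge3/4$. Hence any matrix $A$ formed from long semi-axes of $E_b$, and including all those with $b_i\ge2$, satisfies
$$m\le n,\qquad W\ge\frac{3n}{4L},\qquad\bar w\ge\frac3{4L}.\tag{10}$$
In particular, Section A.3 gives $N\ge cne^{K_b}$. It remains to gain a factor $\sqrt{V_b}$ when $V_b$ is larger than a constant, and a factor $k$ when $k\ge2$.

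**Step 1 (the factor $\sqrt{V_b}$).** Keep $A=\operatorname{Diag}(b_1,\dots,b_{m_b})$ and $\rho_j=1$. Then $m\ge V=V_b$, and both are large. Put $\delta=1/(80L)$, $\zeta=1-\omega(\theta)=|A^{-1}\theta|^2$, and
$$G=\big\{x:\ 1-3/m\le\|x\|\le1,\quad|A^{-2}x|^2\ge(1-\delta)V/m\big\}.$$
By Lemma 1 and Chebyshev's inequality,
$$\mathbb P\big(|\zeta-V/m|>\delta V/(2m)\big)\le C/V.\tag{11}$$
A uniform point of $D$ can be written $X=RA\theta$, where $\mathbb P(R<1-3/m)\le e^{-3}$ and $|A^{-2}X|^2=R^2\zeta$. Thus $\operatorname{vol}G\ge\frac34\operatorname{vol}D$.

We claim that for all $y\in\mathbb R^m$ and $1/2\le r\le\sqrt{1+1/m}$,
$$\mathbb P(y+r\theta\in G)\le C/\sqrt V.\tag{12}$$
We first show that the sphere of centre $y$ and radius $r$ meets $G$ transversally, outside a small set of directions. Call $\theta$ *typical* if $\zeta\le(1+\delta)V/m$ and $|\langle A^{-2}y,\theta\rangle|\le\delta|A^{-2}y|$. By (11) and Chebyshev's inequality, $\theta$ is atypical with probability at most $C/V$.

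Suppose that $\theta$ is typical and $x=y+r\theta\in G$, and let $\nu=A^{-2}x$. Then $\sqrt\zeta\le(1+2\delta)|\nu|$, and $|A^{-2}y|\le|\nu|+r\sqrt\zeta\le3|\nu|$. Using $r\le1+\delta$ and $\sqrt{V/m}\le1-\bar w/2$, we obtain
$$|\langle\nu,\theta\rangle|\le3\delta|\nu|+r\zeta\le\big(\sqrt{V/m}+8\delta\big)|\nu|\le\Big(1-\frac1{4L}\Big)|\nu|.$$
The function $Q(\theta)=\|y+r\theta\|^2$ has gradient $2r\nu$. At such a $\theta$, the component of $\nabla Q$ orthogonal to $\theta$ therefore has norm at least $c\sqrt{V/m}$. Moreover $Q(\theta)\in I:=[1-6/m,1]$.

We now use a Crofton-type argument. Let $\theta'$ be a uniform unit vector orthogonal to $\theta$, and let $\theta_t=\theta\cos t+\theta'\sin t$. The pair $(\theta_t,\dot\theta_t)$ has the law of $(\theta,\theta')$ for every $t$. The function $t\mapsto Q(\theta_t)$ is a trigonometric polynomial of degree at most $2$, so it is constant or takes each value at most four times per period. Hence
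$$2\pi\,\mathbb E\big[\mathbf 1_I(Q(\theta))\,|\langle\nabla Q(\theta),\theta'\rangle|\big]=\mathbb E\int_0^{2\pi}\mathbf 1_I(Q(\theta_t))\Big|\frac d{dt}Q(\theta_t)\Big|\,dt\le\frac{24}m.$$
Given a typical $\theta$ with $y+r\theta\in G$, the conditional expectation of $|\langle\nabla Q(\theta),\theta'\rangle|$ is at least $c\sqrt V/m$. These $\theta$ therefore have probability at most $C/\sqrt V$, which proves (12).

By (8) and (12), the part $|z|\ge1/2$ of each integral in (9) is at most $C\Omega_m/\sqrt V$. The remaining part is at most $(m+1)^22^{-m}\Omega_m\le C\Omega_m/\sqrt V$. So (9) gives
$$e^{K_b}\le CN\Big(\frac1{W\sqrt V}+e^{-cW}\Big),$$
and (10) yields $N\ge cn\sqrt{V_b}\,e^{K_b}$.

**Step 2 (the factor $k$).** Let $k\ge2$, and let $P$ be a set of $k$ indices with $|\ln b_i|\le1/k$. These indices have $b_i<2$. Let $A$ now be formed from the semi-axes $b_i>1$ with $i\notin P$. Then (10) holds and $\det A\ge e^{K_b-1}$.

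Take an optimal covering of $E_b$. Let $y_j$ and $y_j'$ be the projections of its centres on the coordinates of $A$ and on $\mathbb R^P$, respectively. Choose unit vectors $f_j\in\mathbb R^P$ with $y_j'\in\mathbb Rf_j$. For a unit vector $\phi\in\mathbb R^P$, set
$$\kappa=\frac k{20Ln},\qquad\rho_j^2=1+\kappa\big(2/k+\langle\phi,f_j\rangle^2\big).$$
Since $\rho_j^2\le1+1/(10L)$, condition (7) follows from (10) for large $n$.

We claim that the balls $\mathcal B(sy_j,\rho_j)$ cover $D$ *for every* $s\in[1,\sqrt{1+\kappa}]$. Let $x\in D$, and put $x'=e^{-1/k}\sqrt{1-s^{-2}}\,\phi$. The point $(x/s,x')$, completed by zeros, lies in $E_b$. So for some $j$,
$$|x/s-y_j|^2+|x'-y_j'|^2\le1.$$
Comparing with the distance from $x'$ to the line $\mathbb Rf_j$ gives
$$|x'-y_j'|^2\ge|x'|^2\big(1-\langle\phi,f_j\rangle^2\big)\ge(1-s^{-2})\big(1-2/k-\langle\phi,f_j\rangle^2\big).$$
Therefore $|x-sy_j|^2\le1+(s^2-1)(2/k+\langle\phi,f_j\rangle^2)\le\rho_j^2$, as claimed.

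We apply (9) to these coverings with $G=\{x:1-3/m\le\|x\|\le1\}$, and average over $s$ uniform in $[1,\sqrt{1+\kappa}]$. Fix $j$ and $z$ with $\|z\|\le1-\bar w/8$. The function $g(s)=\|sy_j+z\|$ is convex, and $g(0)\le1-\bar w/8$. If $s_1<s_2$ are in our range and both satisfy $sy_j+z\in G$, then
$$\frac{3/m}{s_2-s_1}\ge\frac{g(s_2)-g(s_1)}{s_2-s_1}\ge\frac{g(s_1)-g(0)}{s_1}\ge\frac{\bar w/8-3/m}2\ge\frac{\bar w}{32}.$$
Thus $s_2-s_1\le96/W$, and $\mathbb P_s(sy_j+z\in G)\le C/(W\kappa)\le C/k$. As $\psi_j$ does not depend on $s$, (8) and (9) give
$$e^{K_b-1}\le C\Big(\frac1{Wk}+e^{-cW}\Big)\sum_j\rho_j^m.$$

Finally, we average over uniform $\phi$. We have $m\kappa\le k/20$, and the even moments of $\sqrt k\langle\phi,f_j\rangle$ are at most those of a standard Gaussian. Hence
$$\mathbb E\rho_j^m\le e^{1/20}\,\mathbb E\exp\big(k\langle\phi,f_j\rangle^2/40\big)\le C.$$
With (10) and $k\le n$, this gives $N\ge cnk\,e^{K_b}$. Combining the three bounds yields $N\ge cm_b\Gamma_be^{K_b}$. ∎

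## Appendix B. Upper Bounds

We assume $b_1>1$, since otherwise $N(E_b)=1$. Write $n=n_b$ and $\rho^2=1-1/n$, and identify $\mathbb R^n$ with the span of the first $n$ coordinates.

### B.1 From Proposition 1 to Theorems 1 and 2

We use the following result of Lovász (1975) and Stein (1974), in the way Naszódi (2014) does. Suppose that subsets of a finite set, each of size at most $M$, carry non-negative weights of total $\tau$, and that every point receives weight at least $1$. Then at most $(1+\ln M)\tau$ of these subsets suffice to cover the set.

The map $\pi(x)=\big(x_1,\dots,x_n,(\sum_{i>n}x_i^2)^{1/2}\big)\in\mathbb R^{n+1}$ preserves distances to points of $\mathbb R^n$. Let $\Lambda$ be a maximal $1/(2n)$-separated subset of $\pi(E_b)$. By comparison of volumes, each set $\Lambda\cap\mathcal B(y,\rho)$, $y\in\mathbb R^n$, has at most $(1+4n)^{n+1}$ elements.

The measure $\mu$ of Proposition 1 induces admissible weights on these sets. So $\Lambda$ is covered by at most $Cn\ln(n)\,\mu(\mathbb R^n)$ balls of radius $\rho$ centred in $\mathbb R^n$. Since $\rho+1/(2n)\le1$, the unit balls with the same centres cover $E_b$. Both upper bounds follow, using $n\le Lm_b$ for Theorem 1.

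### B.2 Measures on Dilates of a Confocal Ellipsoid

For $|t|\le1/2$, put
$$\beta=\rho^2(1+t),\qquad\Delta=-\frac t{1+t},\qquad m=\#\{i:b_i^2>\beta\}.$$
Then $\beta(1+\Delta)=\rho^2$ and $\Delta\le1$. Also $\beta\ge1/4$, so $m\le n$. Assume $m\ge1$. Set $w_i=1-\beta/b_i^2$ for $i\le m$, and use the notation of Section A.1. For $x=(b_iu_i)_i$ with $|u|\le1$, let $q=q(x)=\sum_{i\le m}w_iu_i^2$.

Let $C_0\ge1$ be a large enough universal constant. Let $J\subset[0,\infty)$ be a compact interval on which $v+\Delta>0$. We say that $J$ *serves* $x$ if $q+2\Delta>0$ and $J$ contains every $v\in[0,C_0/\bar w]$ such that
$$|\bar wv-q|\le\frac{C_0}{\bar w}\left(\sqrt{\frac{1-q}m}+\frac{1+\sqrt V+|\Delta|V}m\right).\tag{13}$$

**Lemma 2.** There is a measure on $\mathbb R^n$ that gives mass at least $1$ to $\mathcal B(x,\rho)$ for every $x$ served by $J$, and whose total mass is at most
$$C(1+W)\,e^{K_b}\int_J\Big(1+t\,\frac{v-1}v\Big)^{-m/2}\frac{dv}v.\tag{14}$$

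*Proof.* **Step 1 (the measure).** For $\eta\in\mathbb R^m$, let $y(\eta)=(b_i\sqrt{w_i}\,\eta_i)_{i\le m}$. Let $\mu_0$ be the image under $y$ of
$$\frac1{m\Omega_m}\,(|\eta|^2+\Delta)^{-m/2}\,\mathbf 1_J(|\eta|^2)\,d\eta.$$
Its mass is $\frac12\int_J(1+\Delta/v)^{-m/2}\,dv/v$.

Fix a point $x$ served by $J$, and substitute $\eta_i=\sqrt{w_i}\,u_i+\sqrt{1-w_i}\,\gamma_i$. Since $\prod_{i\le m}b_i\le e^{K_b}$ and $\rho^m\ge1/2$, the Jacobian satisfies
$$\prod_{i\le m}\sqrt{1-w_i}\ge\tfrac12(1+t)^{m/2}e^{-K_b}.$$
We have $x_i-y_i(\eta)=\sqrt\beta\,(\sqrt{1-w_i}\,u_i-\sqrt{w_i}\,\gamma_i)$, and hence
$$(x_i-y_i(\eta))^2/\beta+\eta_i^2=u_i^2+\gamma_i^2\qquad(i\le m).$$
For $i>m$ we have $x_i^2\le\beta u_i^2$. Summing gives $|x-y(\eta)|^2\le\beta(1+|\gamma|^2-|\eta|^2)$. This is at most $\rho^2$ whenever $|\gamma|^2\le|\eta|^2+\Delta$.

Write $\gamma=r\theta$, $\xi=\sum_{i\le m}\sqrt{w_i(1-w_i)}\,u_i\theta_i$ and $p=q+\Delta$, so that $0\le q<2p\le4$. Define
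$$v(r)=|\eta|^2=q+2\xi r+(1-\omega)r^2,\qquad h(r)=v(r)+\Delta-r^2=p+2\xi r-\omega r^2.$$
In polar coordinates,
$$\mu_0(\mathcal B(x,\rho))\ge\frac{(1+t)^{m/2}}{2e^{K_b}}\ \mathbb E\int_0^\infty\Big(1+\frac{h(r)}{r^2}\Big)^{-m/2}\mathbf 1\{h(r)\ge0,\ v(r)\in J\}\,\frac{dr}r.\tag{15}$$

**Step 2 (good directions).** We have $\mathbb E\xi^2\le\min(q,1-q)/m$. By Lemma 1 and the Paley–Zygmund inequality, $\mathbb P(\omega\ge\bar w/2)\ge1/12$. Three applications of Markov's inequality then show that, with probability at least $1/20$,
$$\frac{\bar w}2\le\omega\le100\bar w,\qquad\xi^2\le\frac{100\min(q,1-q)}m,\qquad(\omega-\bar w)^2\le\frac{200V}{m^2}.$$
Fix such a $\theta$, and let $r_*$ be the positive root of $h$. Then
$$p=\omega r_*^2-2\xi r_*\le100\bar wr_*^2+2r_*\sqrt{200p/m}\le100\bar wr_*^2+p/2+400r_*^2/m,$$
so $p\le C(1+W)r_*^2/m$. By Cauchy–Schwarz, $|\xi|\le\sqrt\omega$. Thus $\omega r_*^2\le2+2\sqrt\omega\,r_*$, which gives $r_*^2\le18/\bar w$.

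**Step 3 (a window of radii).** Let $r\in[(1-\frac1{2+W})r_*,\ r_*]$. The factorization $h(r)=(r_*-r)(\omega r+p/r_*)$ and Step 2 give
$$0\le h(r)\le Cr^2/m.$$
Moreover $v(r)\le(1+r)^2\le C/\bar w$. Using $r^2=v(r)+\Delta-h(r)$ and $1-\bar w=V/m$, we get
$$\bar wv(r)-q=2\xi r+(\bar w-\omega)r^2+\frac Vm\big(\Delta-h(r)\big).$$
By Step 2, $v(r)$ satisfies (13) when $C_0$ is large enough. Hence $v(r)\in J$.

On the whole window, the integrand in (15) is therefore at least $c/r$. It follows that
$$\mu_0(\mathcal B(x,\rho))\ge\frac{c\,(1+t)^{m/2}}{(1+W)\,e^{K_b}}.$$
Dividing $\mu_0$ by this quantity gives (14), because $(1+t)(1+\Delta/v)=1+t(v-1)/v$. ∎

### B.3 Proof of Proposition 1 Without Doubling

Take $t=-1/n$ and $J=[0,C_0/\bar w]$. Since $\Delta>0$, the interval $J$ serves every point of $E_b$. Since $b_1>1$, we have $1/n\le W\le n$.

Now $1+t(v-1)/v\ge(1-1/n)(1+1/(nv))$. By Bernoulli's inequality,
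$$\Big(1+t\,\frac{v-1}v\Big)^{-m/2}\le2\min\big(1,\sqrt{nv/m}\big).$$
The integral in (14) is thus at most $4+2\ln(C_0n/W)$. For $1/n\le W\le n$, the product of this quantity with $1+W$ is at most $Cn$. The total mass is at most $Cne^{K_b}$. ∎

### B.4 Proof of Proposition 1 With Doubling

Constants may now depend on $L$. By Section B.3, we may assume that $n$ is large. Write $k=k_b$, $\Gamma=\Gamma_b$ and $\tau=1/(100L\Gamma)$. We add the two measures given by Lemma 2 for $t=-\tau$ and $t=\tau$. The associated quantities carry a subscript $-$ or $+$.

**Step 1 (the parameters).** Doubling gives $m_\pm\ge n/L$ and $\bar w_\pm\ge1/(2L)$. An index with $\beta_-<b_i^2\le1+\tau$ satisfies
$$|\ln b_i|\le\frac1{2(n-1)}+\tau\le\frac1{k+1},$$
where we used $k\le n$ and $n\ge5$. By maximality of $k$, there are at most $k$ such indices. Consequently
$$0\le m_--m_+\le k,\qquad V_\pm\le2V_b+k\le4\Gamma^2,\qquad|\Delta_\pm|V_\pm\le\sqrt{V_\pm}.$$
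For either sign, the right-hand side of (13) is thus at most $C\big(\sqrt{(1-q)/m}+(1+\sqrt V)/m\big)$. We now use $V\le m$, the bound $1-q\le V/m+(\bar w-q)_+$, and the inequality of arithmetic and geometric means. They show that (13) implies both
$$|\bar wv-q|\le\frac C{\sqrt n}\qquad\text{and}\qquad|\bar wv-q|\le(\bar w-q)_++\frac{C\Gamma}n.\tag{16}$$

**Step 2 (every point is served).** Let $\delta=C_1\Gamma/n$ with $C_1$ large enough, and set
$$J_-=[0,\,1+\delta],\qquad J_+=\big[\max(1-\delta,\tfrac1{8L}),\ 2LC_0\big].$$
Both intervals are admissible, since $\Delta_->0$ and $|\Delta_+|\le\tau$. If $q_-\le\bar w_-$, then (16) forces $v\le1+\delta$, so $J_-$ serves $x$.

Suppose instead that $q_->\bar w_-$. Put $\sigma=\beta_+/\beta_-\le1+3\tau$. The identity
$$1-q_\pm=1-|u|^2+\sum_i\min(1,\beta_\pm/b_i^2)\,u_i^2$$
gives
$$1-q_+\le\sigma(1-q_-)\le\sigma(1-\bar w_-)=\frac{\sigma V_-}{m_-}\le\frac{V_++2k}{m_+}.$$
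For the last step, note that $\sigma V_-=\sum_{i\le m_-}\beta_+/b_i^2$ exceeds $V_+$ by at most $k$ terms, each at most $2$.

This chain of inequalities yields $q_+\ge1/(4L)$ and $q_+\ge\bar w_+-2k/m_+$. The first bound gives $q_++2\Delta_+>0$ and, with (16), forces $v\ge1/(8L)$. The second bound, with (16), forces $v\ge1-\delta$. Hence $J_+$ serves $x$.

**Step 3 (the masses).** For either sign, we split the integral in (14) according to the sign of $t(v-1)$.

Where $t(v-1)\le0$, we have $|v-1|\le\delta$, $v\ge1/(8L)$, and
$$|t(v-1)/v|\le8L\tau\min(1,\delta)\le\min(1/2,\,C/n).$$
The integrand is bounded there, so this part contributes at most $C\delta$.

Where $t(v-1)>0$, substitute $z=|v-1|/v$. Then $dv/v=v\,|dz|\le C\,|dz|$, so this part contributes at most
$$C\int_0^\infty(1+\tau z)^{-m/2}\,dz=\frac{2C}{\tau(m-2)}.$$

Both contributions are at most $C\Gamma/n$. Since $1+W\le2n$, each of the two measures has mass at most $C\Gamma e^{K_b}$. ∎

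## Appendix C. Proofs of the Applications

### C.1 Proof of Corollary 1

The map $x\mapsto\Sigma^{1/2}x/(\varepsilon\sigma_1)$ sends the unit ball onto an ellipsoid with semi-axes $b_i=\sigma_i/(\varepsilon\sigma_1)$. Projecting the centres onto this convex set preserves a covering, so $|\mathcal N_\varepsilon|=N(E_b)$. Moreover $n_b\le4\sum_ib_i^2=n_\varepsilon$. The two inequalities follow from (1) and Theorem 2 *i)*.

For the last claim, take $\lceil d/2\rceil$ of the $\sigma_i$ equal to $1$ and the others equal to $1/2$. Then $n_\varepsilon\le16d$, and Theorem 2 *ii)* applies. ∎

### C.2 Proof of Corollary 2

In each case $E_{b/\varepsilon}$ is $L$-doubling for small $\varepsilon$, with $L$ independent of $\varepsilon$. By Theorem 1 it suffices to estimate $V=V_{b/\varepsilon}$, $k=k_{b/\varepsilon}$ and $\Gamma=\Gamma_{b/\varepsilon}$.

*i)* Put $x=\varepsilon^{-1/\alpha}$. Then $m=x+O(1)$ and $V=\sum_{i\le m}(i/x)^{2\alpha}\asymp x$. For $j\ge1$, the number of indices with $\alpha|\ln(x/i)|\le1/j$ is $O(1+x/j)$. So $k=O(\sqrt x)$ and $\Gamma\asymp\sqrt m$. Stirling's formula gives
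$$K_{b/\varepsilon}=\alpha(m\ln x-\ln m!)=\alpha x-\frac\alpha2\ln x+O(1),$$
and the expansion follows.

*ii)* Put $x=(\ln\frac1\varepsilon)^{1/\gamma}$. Then $m=x+O(1)$, and $|\ln(b_i/\varepsilon)|=|x^\gamma-i^\gamma|\asymp x^{\gamma-1}|x-i|$ for $i\le2x$. Summing a geometric series gives $V\asymp x^{1-\gamma}$. The number of indices with $|x^\gamma-i^\gamma|\le1/j$ is $O(1+x^{1-\gamma}/j)$, so $k=O(x^{(1-\gamma)/2})$. Hence $\Gamma\asymp m^{(1-\gamma)/2}$.

*iii)* The multiplicity of $a_\ell$ is of order $\ell^{p-1}$, and $\ln(a_\ell/a_{\ell+1})\asymp1/\ell$. Along both sequences, $V\asymp m\asymp\ell^p$.

For $\varepsilon=a_\ell$, the harmonics of degree $\ell$ have $b_i/\varepsilon=1$, and all others have $|\ln(b_i/\varepsilon)|\ge c/\ell$. Thus $k\asymp\ell^{p-1}$ and $\Gamma\asymp m^{1-1/p}$.

For $\varepsilon=\sqrt{a_\ell a_{\ell+1}}$, every index has $|\ln(b_i/\varepsilon)|\ge c/\ell$. Thus $k=O(\ell)$ and $\Gamma\asymp\sqrt m$. ∎
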